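# On the Image Error of Block-iterative Algorithms for Emission Tomography: Near-optimal Relaxation for Balanced Subsets at High Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

RAMLA is observed to give better images than OS-EM after the same number of iterations. Convergence theorems neither explain this nor tell how to choose the relaxation and the number of subsets. We determine, up to logarithmic factors, the worst-case root mean square image error for every sequence of relaxation parameters in $(0,1]$. The pixel grid is fixed, the expected number of counts $\nu$ is large, and the phantom has some activity along every line. There are at most $\sqrt\nu$ balanced subsets, each of full rank.

With the best number of subsets, the error after $K\le\sqrt\nu$ iterations is $(\nu K)^{-1/3}$ for OS-EM. For RAMLA it is $\nu^{-K/(2K+1)}$, attained by an explicit geometric rule and improved by no other. Thus, up to logarithms, RAMLA reaches the statistical limit $\nu^{-1/2}$ in $\log\nu$ iterations, while OS-EM and the customary harmonic rules need $\sqrt\nu$. If the subsets have equal Fisher information, polylogarithmically many iterations give the maximum likelihood image itself within $o(\nu^{-1/2})$.

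## 1. Introduction

### 1.1. Block-iterative algorithms

The EM algorithm for emission tomography [13] is usually accelerated by dividing the data into $N$ subsets and updating the image after each one. OS-EM [9] takes a full EM step on every subset. RAMLA [3] shortens the steps of iteration $k$ by a relaxation parameter $\lambda_k$. Under strict concavity, suitable vanishing parameters make RAMLA converge to the maximizer of the likelihood [1], [3], [8].

In practice only a few iterations are run, and what matters is the distance to the true activity. Helou Neto and De Pierro [8] compared the two algorithms by this criterion and found RAMLA to be often the more accurate. They fitted the rule $\lambda_k=1/(\alpha k+1)$, $\alpha=(N-1)/47$, to their experiments, and left the choice of $N$ open. Their work raises three questions. How much quality can relaxation buy? Which rule is best? How many subsets should be used?

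### 1.2. Relaxation and noise

Barrett, Wilson and Tsui [2] described the noise in EM by linearizing the logarithm of the iterates, and Soares, Byrne and Glick [10] extended the calculation to block-iterative methods. These are first-order approximations. We borrow their logarithmic variables, and much of our work consists in bounding the remainder uniformly. Tanaka and Kudo [11] designed subset-dependent parameters so that all subsets contribute similar noise to the image. Their view that unequal contributions are the source of excess noise underlies our lower bound. Haltmeier, Leitão and Resmerita [7] proved monotonicity and stability for a modified OS-EM with deterministic noise.

For streaming least squares, Ge, Kakade, Kidambi and Netrapalli [6] showed that geometric stepsizes are nearly optimal for the last iterate of stochastic gradient descent, whereas polynomial ones are not. Their recursion is linear and uses each observation once. Ours is nonlinear, reuses the data, and has contraction rates that degenerate as pixels of the unknown image approach zero. We know of no earlier matching upper and lower bounds for the image error of RAMLA or OS-EM with Poisson data.

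### 1.3. The main result

Given $\lambda_0,\dots,\lambda_{K-1}\in(0,1]$, put

$$S_k=1+N\sum_{i=k}^{K-1}\lambda_i\quad(0\le k\le K),\qquad R=\max_{k<K}\frac{S_k}{S_{k+1}}.$$

We prove that the worst-case error after $K$ iterations is, up to powers of $\log\nu$,

$$\Psi=\frac1{S_0}+\sqrt{\frac R\nu}.\tag{1}$$

The three questions are answered by minimizing (1).

The result assumes balanced subsets of full rank, phantoms with activity along every line, $N\le\sqrt\nu$ and $K\le\nu$. Phantoms may have zero or arbitrarily small pixels. The constants depend on the grid, the conditioning and the lower bound on the activity along lines. They do not depend on the number of bins, on $N$, on $K$ or on the relaxation.

### 1.4. Organization of the paper

Sections 2 and 3 fix the model and the algorithms. Section 4 lists the assumptions and compares the relaxation rules. Section 5 contains the precise statements and their proofs, and section 6 concludes.

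## 2. The optimization problem

Let $A\in\mathbb R_+^{m\times n}$, $n\ge2$, have rows $a_i$ and row sums $w_i>0$. We choose the units in each pixel so that the columns sum to one. The phantom is a vector $p\ge0$ with $\sum_jp_j=1$. The counts $b_i$ are independent Poisson variables with means $\nu(Ap)_i$, and $y=b/\nu$. A maximum likelihood image $\hat x$ maximizes

$$L(x)=\sum_i\{y_i\log(Ax)_i-(Ax)_i\}$$

over $x\ge0$. It satisfies $\nabla L(\hat x)\le0$, with equality where $\hat x_j>0$. Consequently $\sum_j\hat x_j=\sum_iy_i$.

Products, exponentials and inequalities of vectors are componentwise. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|X\|_{\rm rms}=(\mathbb E|X|^2)^{1/2}$ and $\Lambda=\log\nu$.

## 3. The algorithms

Let $\mathcal N_1,\dots,\mathcal N_N$ be a partition of the bins, and let

$$g_l(x)=N\sum_{i\in\mathcal N_l}a_i\Big(\frac{y_i}{(Ax)_i}-1\Big).$$

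Number the subiterations $t=0,\dots,T-1$, where $T=NK$. Step $t=kN+l-1$ uses subset $l$ and the parameter $h_t=\lambda_k$. A subscript $t$ on a quantity attached to a subset refers to the subset used at step $t$. With the scaling of [1], [8], RAMLA is

$$x_{t+1}=x_t\big(1+h_tg_t(x_t)\big),\tag{2}$$

and its output is $x^{(K)}=x_T$. Quotients with $(Ax)_i=0$ are read as zero.

For balanced subsets, defined in (i) below, OS-EM is (2) with $\lambda_k\equiv1$. EM is OS-EM with $N=1$.

## 4. Comparison

### 4.1. The imaging task

For a given phantom, the pointwise accuracy used in [8] is a negative multiple of $|x^{(K)}-p|$. The parameters must be chosen without knowing $p$, so we consider

$$\mathcal E=\sup_{p\in\mathcal P}\|x^{(K)}-p\|_{\rm rms},\qquad \mathcal P=\Big\{p\ge0:\ \sum_jp_j=1,\ Ap\ge\gamma w\Big\}.$$

The last condition says that the mean activity along each line is at least $\gamma$. It allows interior cold regions. If all $a_{ij}$ are positive and $\gamma$ is small, it allows every phantom.

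### 4.2. Subsets

We assume throughout that:

**(i)** $N\sum_{i\in\mathcal N_l}a_{ij}=1$ for all $j,l$;

**(ii)** $N\sum_{i\in\mathcal N_l}a_ia_i^{\mathsf T}/w_i\succeq\mu I$ for all $l$, where $\mu>0$;

**(iii)** $0<\gamma\le1/n$ and $(1,\dots,1,0)/(n-1)\in\mathcal P$;

**(iv)** $x_0=(1/n,\dots,1/n)$, the $\lambda_k\in(0,1]$ are deterministic, $N\le\sqrt\nu$ and $1\le K\le\nu$.

Condition (i) is the subset balance of [9]. Condition (iii) holds for small $\gamma$ if no bin sees the last pixel alone. Two usual constructions give (i) and (ii).

*Time frames.* Divide the acquisition into $N$ equal periods, so that each row $a_i$ is replaced by $N$ copies of $a_i/N$. Then (i) holds. If $\operatorname{rank}A=n$, so does (ii), with the same $\mu$ for every $N$.

*Equally spaced views.* If all views have the same sensitivity, (i) holds. The matrix in (ii) is then a Riemann sum for an integral over the angle. If the integrand is continuous and the integral is positive definite, (ii) holds with a fixed $\mu$ once each subset contains enough views.

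### 4.3. Relaxation parameters

The rule that minimizes (1), up to a logarithm, is

$$\lambda_k=\min\{1,\ \varrho^{K-k}/N\},\qquad\varrho=2\nu^{1/(2K+1)}.\tag{3}$$

It depends only on $N$, $K$ and $\nu$. For large $K$ it amounts to running OS-EM and then halving the parameter in each of the last $\log_2N$ iterations.

The table follows from Corollary 2. It assumes $K\le\sqrt\nu$, ignores logarithms, and supposes that $N$ can be varied with $\mu$ fixed, as with time frames.

| Method | Smallest $\mathcal E$ | A choice of $N$ attaining it | Iterations to reach $\nu^{-1/2}$ |
|---|---|---|---|
| EM | $K^{-1}$ | $1$ | $\sqrt\nu$ |
| OS-EM | $(\nu K)^{-1/3}$ | $(\nu/K^2)^{1/3}$ | $\sqrt\nu$ |
| $\lambda_k=\lambda_0/(\alpha k+1)$, $K\ge2$ | $(\nu^2K)^{-1/5}$ | $(\nu^2K)^{1/5}$ | $\sqrt\nu$ |
| Rule (3) | $\nu^{-K/(2K+1)}$ | $\nu^{K/(2K+1)}$ | $\log\nu$ |

Informally, a pixel of intensity $\theta$ forgets its past once the stepsizes have added up to about $1/\theta$. A pixel with $\theta$ near $1/S_{k+1}$ therefore hardly moves after iteration $k$. Its value is set by the end of that iteration, which uses only a fraction $S_{k+1}/S_k$ of the data. This accounts for the second term of (1). The first is the activity still left in cold pixels.

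The condition that $\lambda_k/\lambda_{k+1}$ be bounded was introduced in [8] for a technical purpose. It turns out to have a statistical meaning. Since $S_k/S_{k+1}=1+N\lambda_k/S_{k+1}$,

$$\max_k\lambda_k/\lambda_{k+1}\le M\ \text{ and }\ N\lambda_{K-1}\le M\quad\Longrightarrow\quad R\le M+1.\tag{4}$$

## 5. Theoretical results

The positive constants $c$, $C$, and those implied by $O(\cdot)$, depend only on $n,\mu,\gamma$. We take $\nu$ larger than such a constant. Put $s(\tau,t)=h_\tau+\dots+h_{t-1}$.

The plan is to factor $x_t=z_t\mathrm e^{u_t}$, where $u_t$ is linear in the noise and $z_t$ nearly follows the algorithm with exact data.

### 5.1. A linear recursion

The constants in the first proposition do not deteriorate when entries of $D$ tend to zero.

**Proposition 1** *In dimension at most $n$, let $D=\operatorname{diag}(d_j)$ with $0<d_j\le2$. Let $F_t$ be any symmetric matrices with $\frac\mu2I\preceq F_t\preceq\frac4\gamma I$ and $D^{1/2}F_tD^{1/2}\preceq\frac32I$, and let $0<h_t\le1$.*

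*(a) If $e_{t+1}=e_t-h_tD(F_te_t+\zeta_t)$ over a finite range of indices starting at $0$, then $\max_t|e_t|\le C(|e_0|+\max_t|\zeta_t|)$.*

*(b) Let $\Phi(t,\tau)=(I-h_{t-1}F_{t-1}D)\cdots(I-h_\tau F_\tau D)$ and $s=s(\tau,t)$. For $\beta\in\{0,\frac12,1\}$,*

$$\|D^\beta\Phi(t,\tau)\|\le C(1+s)^{-\beta}\exp(-c\,s\min_jd_j).$$

PROOF: (a) Let $U_t=e_t^{\mathsf T}D^{-1}e_t$. Expanding the square and using $F_tDF_t\preceq\frac32F_t$ gives

$$U_{t+1}\le U_t-ch_t|e_t|^2+Ch_t|\zeta_t|^2.\tag{5}$$

Let $d_j$ be the smallest entry of $D$, and let $E=|e_0|+\max|\zeta_t|$. Since $e_{t,j}^2\le d_jU_t\le|e_t|^2$,

$$d_jU_{t+1}\le(1-ch_td_j)\,d_jU_t+Ch_td_jE^2 .$$

Hence $e_{t,j}^2\le d_jU_t\le CE^2$ for all $t$. The other coordinates obey a recursion of the same kind, with principal submatrices and a forcing term bounded by $CE$. Induction on the dimension proves (a).

(b) The transpose of $\Phi$ is a product of the matrices occurring in (a), taken in reverse order. So $\|\Phi\|\le C$.

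Fix a unit vector $v$ and put $u_i=\Phi(i,\tau)v$, $e_i=Du_i$. Then $e_i$ satisfies (a) with $\zeta=0$, and $U_i=e_i^{\mathsf T}u_i\le C|e_i|$. By (5), $U_{i+1}\le U_i-ch_iU_i^2$. It follows that

$$|D^{1/2}u_i|^2=U_i\le C/(1+s(\tau,i)).$$

If $s\ge4$, choose $\tau'$ with $s/4\le s(\tau,\tau')\le s/2$. By (a), $|e_t|\le C|e_i|$ for $i\le t$. Summing (5),

$$s|e_t|^2\le C\sum_{\tau'\le i<t}h_i|e_i|^2\le CU_{\tau'}\le C/s.$$

The case $s<4$ is trivial, so the three bounds hold without the exponential factor.

In particular $\|\Phi\|\le\frac12$ when $s\ge C/\min d_j$. Cutting the product into pieces of about this duration gives the exponential factor for $\beta=0$. The factorization $D^\beta\Phi(t,\tau')\,\Phi(\tau',\tau)$ gives it for the other values of $\beta$. □

### 5.2. Perturbed iterations with exact data

Let $\mathrm{KL}(a,b)=a\log(a/b)-a+b$, summed over components for vectors. For scalars,

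$$\mathrm{KL}(a,b)\ge\frac{(a-b)^2}{2\max(a,b)},\qquad \mathrm{KL}(a,b)\le|a-b|\ \text{ if }b\ge a/2.\tag{6}$$

Let $\mathcal Q=\{q\ge0:\sum_jq_j\le2,\ Aq\ge\gamma w/4\}$ and $B=2\log(2n)+1$. Then $\mathrm{KL}(q,x_0)\le B$ on $\mathcal Q$. There are constants $c_0,C_0$ such that $q\in\mathcal Q$ and $\mathrm{KL}(q,x)\le B$ imply

$$x\in\Omega:=\{x:\ 0\le x_j\le C_0,\ Ax\ge c_0w\}.$$

Indeed, the pixels with $q_j\ge\gamma/8$ contribute at least $\gamma w_i/8$ to $(Aq)_i$, and they satisfy $x_j\ge cq_j$. Let $\Omega^+$ be the convex set defined in the same way with $2C_0$ and $c_0/2$.

For $q\in\mathcal Q$ put $Q=\operatorname{diag}(q_j)$ and

$$f^q_l(x)=N\sum_{i\in\mathcal N_l}a_i\Big(\frac{(Aq)_i}{(Ax)_i}-1\Big),\qquad F^q_l=N\sum_{i\in\mathcal N_l}\frac{a_ia_i^{\mathsf T}}{(Aq)_i}.$$

Then $f^q_l(q)=0$ and $\nabla f^q_l(q)=-F^q_l$. On $\Omega^+$, by (i), $f^q_l$ and its first two derivatives are bounded by $C$, and $1+f^q_l\ge c$. By (i), (ii) and the Cauchy–Schwarz inequality,

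$$\tfrac\mu2I\preceq F^q_l\preceq\tfrac4\gamma I,\qquad Q^{1/2}F^q_lQ^{1/2}\preceq I.\tag{7}$$

**Proposition 2** *There is a constant $\eta>0$ with the following property. Let $q\in\mathcal Q$ satisfy $Aq\ge\gamma w/2$, let $0\le r\le\eta$, and let $z_0=x_0$. Suppose that, whenever $z_t$ is positive and belongs to $\Omega$,*

$$0<z_{t+1}\le z_t\big(1+h_tf^q_t(z_t)\big)\mathrm e^{h_t\phi_t},\qquad|\phi_t|\le\eta|z_t-q|+r,\tag{8}$$

*with equality in the upper bound for $z_{t+1}$ at all pixels where $q_j>0$. Then for all $t\le T$ we have $z_t\in\Omega$ and*

$$|z_t-q|\le C\Big(r+\frac{\log(2+s(0,t))}{1+s(0,t)}\Big).\tag{9}$$

PROOF: Write $e_t=z_t-q$ and $V_t=\mathrm{KL}(q,z_t)$.

*Step 1: descent.* Let $z=z_t\in\Omega$, $h=h_t$ and $\bar z=z(1+hf^q_l(z))$, where $l$ is the current subset. We start with the classical estimate of [4], [9]. By (i) and concavity,

$$\log\frac{\bar z_j}{z_j}\ge hN\sum_{i\in\mathcal N_l}a_{ij}\log\frac{(Aq)_i}{(Az)_i}.$$

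Also $\sum_j(\bar z_j-z_j)=hN\sum_{i\in\mathcal N_l}(Aq-Az)_i$. Therefore, by (6) and (ii),

$$\mathrm{KL}(q,\bar z)\le V_t-hN\sum_{i\in\mathcal N_l}\mathrm{KL}\big((Aq)_i,(Az)_i\big)\le V_t-ch|e_t|^2.$$

Multiplying $\bar z$ by $\mathrm e^{h\phi_t}$ increases the divergence by at most $h|\bar z-q||\phi_t|+Ch|\phi_t|^2$, and $|\bar z-q|\le C|e_t|$. Lowering a pixel with $q_j=0$ decreases it. So, for small $\eta$,

$$V_{t+1}\le V_t-ch_t|e_t|^2+Ch_tr^2.\tag{10}$$

*Step 2: reaching a small ball.* Fix $\epsilon>0$ with $C_1r\le\epsilon\le\epsilon_1$, where $C_1$ is a large constant and $\epsilon_1$ a small one. Let $t_0$ be the first index with $|e_t|\le\epsilon$, or $T$ if there is none. By (10) and induction, $z_t\in\Omega$ for $t\le t_0$, and

$$h_t|e_t|\le C(V_t-V_{t+1})/|e_t|\qquad(t<t_0).\tag{11}$$

Put $P_t=1+\sum_{\tau<t}h_\tau|e_\tau|$. We claim that $P_{t_0}\le C\log(1/\epsilon)$.

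For $t\le t_0$ and $q_j>0$, (8) gives $\log(q_j/z_{t,j})\le CP_t$. For each $t<t_0$, take a pixel $j$ contributing at least $V_t/n$ to $V_t$. There are two cases.

1. If $z_{t,j}\ge q_j/2$, then $V_t\le n|e_t|$ by (6). Call the step of type $0$.
2. Otherwise $|e_t|\ge q_j/2$ and $V_t\le Cq_jP_t$. Call the step of type $j$.

Since $V_{t_0-1}\ge c\epsilon^2$, (11) shows that the steps of type $0$ contribute to $P_{t_0}$ at most

$$C\sum_{t<t_0}\frac{V_t-V_{t+1}}{V_t}\le C\Big(1+\log\frac{V_0}{V_{t_0-1}}\Big)\le C\log\frac1\epsilon .$$

For $j\ge1$, let $\tau_j$ be the first step of type $j$, if any. By (11), all steps of that type together contribute at most $CV_{\tau_j}/q_j\le CP_{\tau_j}$. Thus

$$P_{\tau_j}\le C\log(1/\epsilon)+C\sum_{\tau_i<\tau_j}P_{\tau_i}.$$

There are at most $n$ such indices. Taking them in increasing order bounds each $P_{\tau_j}$ by $C\log(1/\epsilon)$, and the claim follows. Consequently

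$$\epsilon\,s(0,t_0)\le C\log(1/\epsilon).\tag{12}$$

*Step 3: staying near $q$.* Suppose $t_0<T$, and let $M\ge2$ be a large constant. One of the intervals $(M^i\epsilon,M^{i+1}\epsilon]$, $0\le i\le n$, contains no $q_j$. Call it $(\theta,M\theta]$. We choose $\epsilon_1$ after $M$, so that $\theta$ is as small as needed.

Let $J=\{j:q_j>M\theta\}$, and let $\tilde q$ equal $q$ on $J$ and zero elsewhere. Then $\tilde q\in\mathcal Q$, and (8) holds with $\tilde q$ and $C\theta$ in place of $q$ and $r$. Put $W_t=\mathrm{KL}(\tilde q,z_t)$. By (6), $W_{t_0}\le C\theta$.

Suppose that $W_t\le C_2\theta$, with $M$ large compared with $C_2$. Then $z_t\in\Omega$, and (6) gives

$$|z_{t,j}/q_j-1|\le C\sqrt{C_2/M}\le\tfrac12\qquad(j\in J).$$

Hence $W_t\le\sqrt n\,|z_t-\tilde q|$, and (10) applied to $\tilde q$ yields

$$W_{t+1}\le W_t-ch_tW_t^2+Ch_t\theta^2.$$

Take $C_2$ large, independently of $M$. If $W_t\ge C_2\theta/2$, then $W_{t+1}\le W_t$. Otherwise $W_{t+1}\le C_2\theta/2+C\theta^2\le C_2\theta$. So $W_t\le C_2\theta$ and $z_t\in\Omega$ for all $t\ge t_0$. In particular $|e_{t,j}|\le C\theta$ for $j\notin J$.

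On $J$ we have $z_{t,j}=q_j(1+O(M^{-1/2}))$. Taylor expansion of (8) gives

$$e_{t+1,J}=e_{t,J}-h_tQ_{JJ}\big((F^q_t)_{JJ}\,e_{t,J}+\zeta_t\big),\qquad|\zeta_t|\le C(M^{-1/2}+\eta)|e_{t,J}|+C\theta.$$

Apply Proposition 1(a) from time $t_0$. For $M$ large and $\eta$ small, the term containing $\max_t|e_{t,J}|$ is absorbed in the left-hand side. Thus $|e_t|\le C\theta\le CM^n\epsilon$ for all $t\ge t_0$.

*Step 4: conclusion.* Decrease $\eta$ so that $C_1\eta\le\epsilon_1$. The choice $\epsilon=\epsilon_1$ shows that every $z_t$ lies in $\Omega$. Given $t$, now let $\epsilon$ be a large constant times the parenthesis in (9). If $\epsilon>\epsilon_1$, then (9) holds because $\Omega$ is bounded. Otherwise (12) forces $t>t_0$, and Step 3 gives (9). □

### 5.3. Propagation of the noise

Fix $p\in\mathcal P$, and from now on write $F_l=F^p_l$. The vectors $\xi_l=g_l(p)$ are independent and centered, with covariances $(N/\nu)F_l$. Put

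$$\bar\xi=\frac1N\sum_l\xi_l,\qquad\sigma=\sqrt{\frac{N\Lambda}\nu},\qquad\delta=\frac{\Lambda^2}{\sqrt\nu},\qquad D=\operatorname{diag}\big(\max(p_j,\delta)\big).$$

By (7), Proposition 1 applies to $D$ and the $F_t$. Define $u_0=0$ and

$$u_{t+1}=u_t+h_t(\xi_t-F_tDu_t).\tag{13}$$

Then

$$u_t=\sum_lG_{t,l}\,\xi_l,\qquad G_{t,l}=\sum_{\tau<t,\ \tau\text{ uses }l}h_\tau\Phi(t,\tau+1).\tag{14}$$

The matrices $G_{t,l}$ are deterministic. When $t$ is fixed we abbreviate $s_\tau=s(\tau+1,t)$. Comparison with integrals gives

$$\sum_{\tau<t}\frac{h_\tau}{1+s_\tau}\le C\Lambda,\qquad\sum_{\tau<t}h_\tau\mathrm e^{-c\delta s_\tau}\le\frac C\delta.\tag{15}$$

We use Bernstein's inequality for independent Poisson variables. If $X=\sum_ic_i(b_i-\mathbb Eb_i)$ has variance at most $v$ and $|c_i|\le\bar c$, then

$$\mathbb P\big(|X|>\sqrt{2va}+\bar ca\big)\le2\mathrm e^{-a}\qquad(a>0).$$

Consider $X=\sum_lG_l\xi_l$ with deterministic $G_l$, and let $v=(N/\nu)\sum_l\|G_l\|^2$. The coefficients of the $b_i$ in $X$ are $O(\sqrt{vN/\nu})$. Hence

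$$\mathbb E|X|^2\le Cv,\qquad\mathbb P\big(|X|^2>Cv\Lambda\big)\le\nu^{-15}.\tag{16}$$

**Proposition 3** *With probability at least $1-\nu^{-12}$, for all $l$ and $t\le T$,*

$$|\xi_l|\le C\sigma,\qquad|\bar\xi|\le C\sqrt{\Lambda/\nu},\qquad\sup_{\Omega^+}\|\nabla(g_l-f^p_l)\|\le C\sigma,\tag{17}$$

$$|u_t|\le C\Lambda^{-1/2},\qquad|D^{1/2}u_t|^2\le C\delta.\tag{18}$$

PROOF: The first two bounds follow from (16). At a fixed point of $\Omega^+$, each entry of $\nabla(g_l-f^p_l)$ is a centered Poisson sum whose variance and coefficients are $O(N/\nu)$. Apply Bernstein's inequality with $a=C\Lambda$ on a $1/\nu$-net of $\Omega^+$, which needs at most $(C\nu)^n$ points. Apply it also to ensure that $N\sum_{i\in\mathcal N_l}y_i\le2$. On this last event $\nabla(g_l-f^p_l)$ is $C$-Lipschitz, so the bound extends from the net to $\Omega^+$.

For (18), fix $t$ and $l$. Consider the steps using subset $l$ for which $s_\tau$ lies in a given interval of length $N$. Apart from the first and the last, each belongs to an iteration that lies entirely between two such steps. Iteration $k$ has duration $N\lambda_k$, so the sum of $h_\tau$ over all these steps is at most $3$. It follows that

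$$\sum_{\tau<t,\ \tau\text{ uses }l}h_\tau\mathrm e^{-c\delta s_\tau}\le C\Big(1+\frac1{N\delta}\Big)\le\frac{C\sqrt\nu}N.$$

By Proposition 1(b) and the Cauchy–Schwarz inequality,

$$\frac N\nu\sum_l\|D^\beta G_{t,l}\|^2\le\frac C{\sqrt\nu}\sum_{\tau<t}h_\tau(1+s_\tau)^{-2\beta}\mathrm e^{-c\delta s_\tau}.$$

By (15) this is at most $C\Lambda^{-2}$ for $\beta=0$, and at most $C\Lambda/\sqrt\nu$ for $\beta=\frac12$. Now use (16) and a union bound over $t\le\nu^{3/2}$. □

The next proposition will be applied first with $q=p$ and later with $q=\hat x$.

**Proposition 4** *Suppose that (17) holds, and let $\sigma^2\le r\le\delta$. Let $q\ge0$ and $\omega\le0$ satisfy $q\omega=0$. Let $u'_t$ solve (13) with vectors $\xi'_l$ in place of $\xi_l$. Assume that for all $l$ and $t$,*

$$|q-p|\le C\sqrt{\Lambda/\nu},\qquad|\omega|+|\xi'_l|\le C\sigma,\qquad g_l(q)=\xi'_l+\omega+O(r),$$

$$|u'_t|\le C\Lambda^{-1/2},\qquad|D^{1/2}u'_t|^2+\delta|u'_t|\le Cr.$$

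*Then $z_t=x_t\mathrm e^{-u'_t}$ satisfies the hypothesis of Proposition 2 with $Cr$ in place of $r$, and with equality at every pixel if $\omega=0$. Moreover,*

$$|x_T-q-Du'_T|\le C(r+\Lambda/S_0).\tag{19}$$

PROOF: For large $\nu$ the vector $q$ is admissible in Proposition 2. Drop the index $t$ and suppose that $z\in\Omega$ is positive, so that $x\in\Omega^+$. Put $e=z-q$, $f=f^q$ and $\varepsilon=\Lambda^{-1/2}|e|+r$.

We have $Q\preceq2D$ and $\|Q-D\|\le2\delta$. Therefore

$$x-z=e(\mathrm e^{u'}-1)+qu'+q(\mathrm e^{u'}-1-u')=Du'+O(\varepsilon).\tag{20}$$

Since $|Du'|\le C\sqrt r$ and $\sqrt r\le\Lambda^{-1/2}$, it follows that

$$\sigma|x-q|+(|x-q|+|e|)\,|x-z|\le C\varepsilon.$$

By (17) and $|q-p|\le C\sigma$, the derivative of $g-f$ is $O(\sigma)$ on $\Omega^+$, and $F^q=F+O(\sigma)$. Hence

$$g(x)-f(x)=g(q)+O(\varepsilon),\qquad f(x)-f(z)=-FDu'+O(\varepsilon).$$

With $v=\xi'-FDu'$, these add up to

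$$g(x)=f(z)+v+\omega+O(\varepsilon).$$

Now $1+hf(z)\ge c$, $|f(z)|\le C|e|$ and $|v|+|\omega|\le C\sqrt r$. Expanding the logarithm gives

$$\log(1+hg(x))=\log(1+hf(z))+h(v+\omega)+O(h\varepsilon).$$

The term $hv$ is exactly the increment of $u'$. Thus

$$z_{t+1}=z_t\big(1+h_tf^q_t(z_t)\big)\mathrm e^{h_t\phi_t}\mathrm e^{h_t\omega},\qquad|\phi_t|\le C\varepsilon.$$

This is (8) for large $\nu$, because $\omega\le0$ vanishes where $q_j>0$. Finally, (9) and (20) give (19). □

The exceptional events are harmless. By (i) and (2), $\sum_jx_{t,j}\le1+N\sum_iy_i$ always. Also $|\xi_l|\le C(1+N\sum_iy_i)$. So $x_T$, $\hat x$, and the solutions of (13) driven by $\xi_l$ or $\xi_l-\bar\xi$, have $L^4$ norms $O(\nu^2)$. By Hölder's inequality, an event of probability $O(\nu^{-12})$ contributes $O(1/\nu)$ to any of the root mean square errors below.

**Corollary 1** *For every $p\in\mathcal P$, $\ \|x^{(K)}-p-Du_T\|_{\rm rms}\le C(\delta+\Lambda/S_0)$.*

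PROOF: On the event of Proposition 3, apply Proposition 4 with $q=p$, $\omega=0$, $\xi'_l=\xi_l$ and $r=\delta$. □

### 5.4. The error for arbitrary relaxation

**Theorem 1** *Under (i)–(iv) there are $c,C,\nu_0>0$, depending only on $n,\mu,\gamma$, such that for $\nu\ge\nu_0$*

$$\frac c{\log^3\nu}\Big(\frac1{S_0}+\sqrt{\frac R\nu}\Big)\ \le\ \mathcal E\ \le\ C\log^2\nu\,\Big(\frac1{S_0}+\sqrt{\frac R\nu}\Big).$$

PROOF: *Upper bound.* Write $G_l=G_{T,l}$. By Proposition 1(b) and (15), $\sum_l\|DG_l\|\le C\Lambda$. In iteration $k$ we have $1+s_\tau\ge S_{k+1}$. Using $a-1\le a\log a$, we get for each $l$

$$N\|DG_l\|\le C\sum_k\Big(\frac{S_k}{S_{k+1}}-1\Big)\le CR\log S_0\le CR\Lambda.$$

By (16), $\|Du_T\|_{\rm rms}\le C\Lambda\sqrt{R/\nu}$. Corollary 1 completes the upper bound.

For the lower bound we use the phantoms

$$p^\theta=\Big(\frac{1-\theta}{n-1},\dots,\frac{1-\theta}{n-1},\theta\Big),\qquad0\le\theta\le\frac1n.$$

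They belong to $\mathcal P$ by (iii) and convexity.

*The statistical limit.* The Kullback–Leibler divergence between the laws of the data under $p^0$ and $p^\theta$ is at most $\nu|p^0-p^\theta|^2/\gamma$. Le Cam's two-point argument [12, Chapter 2], with $\theta=c/\sqrt\nu$, gives

$$\mathcal E\ge c/\sqrt\nu.\tag{21}$$

*A cold pixel.* We show that

$$1/S_0\le C\mathcal E+\delta.\tag{22}$$

We may assume $\delta S_0\le1$. Take $p=p^0$ and work on the event of Proposition 3, with $z_t=x_t\mathrm e^{-u_t}$ and $e_t=z_t-p$.

Summing (10) gives $V_t\le B+CS_0\delta^2\le C$. Hence the first $n-1$ pixels of $z_t$ stay in $[c,C]$, and $H_t=V_t-z_{t,n}$ is comparable to $\sum_{j<n}e_{t,j}^2$. Equality in (8) gives

$$|\log z_{t+1,n}-\log z_{t,n}|\le Ch_t(|e_t|+\delta).\tag{23}$$

Let $t_1$ be the last index with $z_{t,n}\ge1/(nS_0)$; the index $0$ has this property. For $t_1<t<T$, (10) and (23) imply

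$$H_{t+1}\le H_t-ch_t|e_t|^2+Ch_t\delta^2+\frac{Ch_t(|e_t|+\delta)}{S_0}\le(1-ch_t)H_t+\frac{Ch_t}{S_0^2}.$$

So $|e_t|\le C\mathrm e^{-cs(t_1,t)}+C/S_0$ for $t\ge t_1$. The right-hand sides of (23), summed over $t_1\le t<T$, are then at most $C$. Thus $x_{T,n}\ge z_{T,n}/2\ge c/S_0$, while $p_n=0$. This proves (22).

*A faint pixel.* We show that

$$\sqrt{R/\nu}\le C(\mathcal E+\delta+\Lambda/S_0).\tag{24}$$

We may assume $R\ge\Lambda^3$. Let $k$ attain the maximum defining $R$, so that

$$N\lambda_k=(R-1)S_{k+1}.$$

Take $p=p^\theta$ with $\theta=\kappa/S_{k+1}$, where $\kappa\le1/n$ is a small constant. Since $N\lambda_k\le\sqrt\nu$, we have $\theta\ge\kappa(R-1)/\sqrt\nu\ge\delta$. Hence $D=\operatorname{diag}(p_j)$, and its smallest entry is $\theta$.

Let $v$ be the last coordinate vector. By Proposition 1(a), $|D\Phi(t,\tau)v|\le C\theta$ for all $t\ge\tau$. Summing the increments gives $|\Phi(t,\tau)v-v|\le C\theta\,s(\tau,t)$. For small $\kappa$, therefore,

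$$\Phi(T,\tau+1)_{nn}\ge\tfrac12\quad\text{whenever }s_\tau\le2S_{k+1}.$$

Let $l$ be one of the last $\lceil S_{k+1}/\lambda_k\rceil\le N$ subsets. Its steps in iterations $k,\dots,K-1$ have $s_\tau\le2S_{k+1}$, so together they contribute at least $\lambda_k/2$ to $(G_l)_{nn}$. Its earlier steps have $s_\tau\ge N\lambda_k$. By Proposition 1(b), their total contribution is in absolute value at most

$$CK\mathrm e^{-c\kappa(R-1)}\le\frac1{4\sqrt\nu}\le\frac{\lambda_k}4.$$

Thus $(G_l)_{nn}\ge\lambda_k/4$. By independence of the $\xi_l$ and (7),

$$\mathbb E(Du_T)_n^2\ge c\,\theta^2\,\frac N\nu\,\frac{S_{k+1}}{\lambda_k}\,\lambda_k^2=c\kappa^2\,\frac{R-1}\nu.$$

Corollary 1 now gives (24).

By (21), $\delta\le C\Lambda^2\mathcal E$. Then (22) gives $1/S_0\le C\Lambda^2\mathcal E$, and (24) gives $\sqrt{R/\nu}\le C\Lambda^3\mathcal E$. □

Write $X\gtrsim Y$ for $X\ge c\Lambda^{-4}Y$, and $X\approx Y$ if also $Y\gtrsim X$.

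**Corollary 2** *Under the assumptions of Theorem 1:*

*(a) OS-EM has $\mathcal E\approx\frac1{NK}+\sqrt{N/\nu}$. Hence $\mathcal E\gtrsim(\nu K)^{-1/3}$. For $K\le\sqrt\nu$ this order is attained with $N=\lfloor(\nu/K^2)^{1/3}\rfloor$.*

*(b) Every rule $\lambda_k=\lambda_0/(\alpha k+1)$, $\alpha\ge0$, has $\mathcal E\gtrsim(\nu^2K)^{-1/5}$. For $2\le K\le\sqrt\nu$ this order is attained with $\lambda_0=1$, $\alpha=(\nu/K^2)^{1/5}$ and $N=\lfloor\alpha^2K\rfloor$.*

*(c) Every relaxation sequence has*

$$\mathcal E\gtrsim\frac1{NK}+\nu^{-K/(2K+1)},$$

*and rule (3) attains this order for each $N$ and $K$.*

PROOF: (a) Here $S_0=1+NK$ and $R=1+N$. The sum of the two terms is at least their geometric mean with weights $\frac13,\frac23$. The stated $N$ balances them.

(b) For $k\ge1$ we have $N\lambda_k\le(K/k)N\lambda_{K-1}\le RK/k$. So $S_0\le RS_1\le CR^2K\Lambda$. The geometric mean of the terms of (1), with weights $\frac15,\frac45$, gives $\Psi\ge c(\nu^2K\Lambda)^{-1/5}$. For the stated parameters, $S_0\ge N$ and (4) holds with $M=2\alpha$. Both terms of (1) are then $O((\nu^2K)^{-1/5})$.

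(c) We always have $S_0\le1+NK$ and $S_0\le R^K$. Comparing $R$ with $\nu^{1/(2K+1)}$ shows that $R^{-K}+\sqrt{R/\nu}\ge\nu^{-K/(2K+1)}$. This proves the lower bound.

Rule (3) satisfies (4) with $M=\varrho$, so $\sqrt{R/\nu}\le C\nu^{-K/(2K+1)}$. If $N\ge\varrho^K$, then $S_0\ge\varrho^K\ge\nu^{K/(2K+1)}$. Otherwise $\lambda_0=1$ and at most $\log_2N$ parameters are smaller than $1$, so $S_0\ge NK/(1+\log_2N)$. □

### 5.5. Reaching the maximum likelihood image

With a slower geometric decay, the logarithmic loss in accuracy disappears.

**Theorem 2** *In addition to the assumptions of Theorem 1, let $p\in\mathcal P$ be such that $F_1=\dots=F_N$, as always holds for time frames. Let*

$$N=\lfloor\sqrt\nu/\Lambda^5\rfloor,\qquad K=\lceil\Lambda^8\rceil,\qquad\lambda_k=\exp(-k/\Lambda^7).$$

*Then, with $C$ independent of $p$,*

$$\|x^{(K)}-\hat x\|_{\rm rms}\le\frac C{\sqrt\nu\,\log\nu}.$$

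PROOF: Let $F$ be the common matrix and $r=1/(\Lambda\sqrt\nu)$, so that $\sigma^2\le r\le\delta$. Extend the formula for $\lambda_k$ to all $k$. Then $N\sum_{k\ge K}\lambda_k\le1$, so $S_k\ge N\sum_{i\ge k}\lambda_i\ge N\lambda_k\Lambda^7$. Hence

$$\Lambda/S_0\le Cr,\qquad N\lambda_k/S_{k+1}\le C\Lambda^{-7}.\tag{25}$$

Suppose that (17) holds. The Hessian of $L$ is $N^{-1}\sum_l\nabla g_l\preceq-cI$ on $\Omega^+$. This set contains all nonnegative vectors within a fixed distance of $p$. Since $\nabla L(p)=\bar\xi$ and $L$ is concave, $|\hat x-p|\le C\sqrt{\Lambda/\nu}$. It follows that

$$g_l(\hat x)=\xi_l-F(\hat x-p)+O(\sigma^2).$$

The average of the left-hand sides is $\omega:=\nabla L(\hat x)$. Therefore $|\omega|\le C\sigma$ and

$$g_l(\hat x)=\xi'_l+\omega+O(\sigma^2),\qquad\xi'_l=\xi_l-\bar\xi.$$

The optimality conditions give $\omega\le0$ and $\hat x\omega=0$. To apply Proposition 4 with $q=\hat x$, it remains to estimate

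$$u'_t=\sum_l(G_{t,l}-\bar G_t)\,\xi_l,\qquad\bar G_t=\frac1N\sum_lG_{t,l}.$$

Fix $t$ and put $\Sigma_\beta=\sum_l\|D^\beta(G_{t,l}-\bar G_t)\|^2$. For any matrix $G'$,

$$\Sigma_\beta\le4\sum_l\|D^\beta(G_{t,l}-G')\|^2.$$

All factors of $\Phi$ now commute with $FD$. Split $\Phi(t,\tau+1)=\Phi'\Phi''$ into two products, each of duration at least $s_\tau/2-1$. Then $\Phi(t,\tau+1)-\Phi(t,\tau)=h_\tau\Phi'FD\Phi''$, and Proposition 1(b) gives

$$\|D^\beta(\Phi(t,\tau+1)-\Phi(t,\tau))\|\le Ch_\tau(1+s_\tau)^{-1-\beta}.\tag{26}$$

For each iteration $k$ completed by time $t$, let $\chi_k$ be the sum of $h_\tau/(1+s_\tau)$ over its steps. For the incomplete iteration, if there is one, let $\chi_k=1$. By (15), $\sum_k\chi_k\le C\Lambda$.

Take $G'=\sum_k\lambda_k\Phi(t,kN)$, summed over the completed iterations. Sum (26) within each of these, using that $s_\tau$ decreases with $\tau$. For the incomplete iteration use Proposition 1(b) directly. The result is

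$$\|D^\beta(G_{t,l}-G')\|\le C\sum_{k:\ kN+l-1<t}\lambda_k\chi_k\,(1+s_{kN+l-1})^{-\beta}.\tag{27}$$

For $\beta=0$ this gives $\Sigma_0\le CN\Lambda^2$. For $\beta=\frac12$, Minkowski's inequality and (15) give $\Sigma_{1/2}\le C\Lambda^3$. By (16), outside an event of probability $\nu^{-12}$, for all $t$,

$$|u'_t|^2\le\frac{CN^2\Lambda^3}\nu\le C\Lambda^{-7},\qquad|D^{1/2}u'_t|^2\le\frac{CN\Lambda^4}\nu\le Cr.$$

In particular $\delta|u'_t|\le Cr$. Proposition 4 and (25) now yield

$$\|x^{(K)}-\hat x-Du'_T\|_{\rm rms}\le Cr.$$

Finally take $t=T$ and $\beta=1$ in (27). By (25), $\chi_k\le C\Lambda^{-7}$, and $\lambda_k/(1+s_\tau)\le C\Lambda^{-7}/N$ throughout iteration $k$. So the right-hand side is at most $CK\Lambda^{-14}/N\le C\Lambda^{-6}/N$. By (16), $\|Du'_T\|_{\rm rms}\le C\Lambda^{-6}/\sqrt\nu$, which completes the proof. □

OS-EM has no such property within (iv). On the event of Proposition 3, its total activity equals $N\sum_{i\in\mathcal N_N}y_i$. This differs from $\sum_j\hat x_j$ by a variable of variance $(N-1)/\nu$. For $N\ge2$ its root mean square distance from $\hat x$ is therefore at least $c/\sqrt\nu$. For $N=1$, Corollary 2(a) shows that about $\sqrt\nu$ iterations are needed in the worst case.

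## 6. Conclusion

Under (i)–(iv), the effect of relaxation on the worst-case image error is described, up to logarithms, by two numbers. One is the total stepsize $S_0$. The other is the largest factor $R$ by which the remaining total drops in one iteration. The advantage of RAMLA reported in [8] is, in this setting, a difference in the rate of estimation. Two iterations of RAMLA reach $\nu^{-2/5}$, while any fixed number of OS-EM iterations stays at $\nu^{-1/3}$. Harmonic rules obtain only part of the gain, and rule (3) obtains all of it up to logarithms.

These are high-count results for a fixed grid. We have not optimized the dependence of the constants on $n$, and the thresholds in the proofs are not meant as practical values. Rank-deficient subsets, such as those made of very few views, are not covered. Neither are parameters that depend on the data or vary within an iteration, as in [11], nor averages of the iterates, which are known to reduce the noise of stochastic gradient methods [5].

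## References

[1] S. Ahn and J. A. Fessler. Globally convergent image reconstruction for emission tomography using relaxed ordered subsets algorithms. *IEEE Trans. Med. Imag.*, 22:613–626, 2003.

[2] H. H. Barrett, D. W. Wilson, and B. M. W. Tsui. Noise properties of the EM algorithm: I. Theory. *Phys. Med. Biol.*, 39:833–846, 1994.

[3] J. A. Browne and A. R. De Pierro. A row-action alternative to the EM algorithm for maximizing likelihoods in emission tomography. *IEEE Trans. Med. Imag.*, 15:687–699, 1996.

[4] C. L. Byrne. Block-iterative methods for image reconstruction from projections. *IEEE Trans. Image Process.*, 5:792–794, 1996.

[5] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30:838–855, 1992.

[6] R. Ge, S. M. Kakade, R. Kidambi, and P. Netrapalli. The step decay schedule: a near optimal, geometrically decaying learning rate procedure for least squares. In *NeurIPS*, 2019. arXiv:1904.12838.

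[7] M. Haltmeier, A. Leitão, and E. Resmerita. On regularization methods of EM-Kaczmarz type. *Inverse Problems*, 25:075008, 2009. arXiv:0810.3619.

[8] E. S. Helou Neto and Á. R. De Pierro. On the effect of relaxation in the convergence and quality of statistical image reconstruction for emission tomography using block-iterative algorithms. In *Proc. SIBGRAPI*, 2005.

[9] H. M. Hudson and R. S. Larkin. Accelerated image reconstruction using ordered subsets of projection data. *IEEE Trans. Med. Imag.*, 13:601–609, 1994.

[10] E. J. Soares, C. L. Byrne, and S. J. Glick. Noise characterization of block-iterative reconstruction algorithms: I. Theory. *IEEE Trans. Med. Imag.*, 19:261–270, 2000.

[11] E. Tanaka and H. Kudo. Subset-dependent relaxation in block-iterative algorithms for image reconstruction in emission tomography. *Phys. Med. Biol.*, 48:1405–1422, 2003.

[12] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, New York, 2009.

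[13] Y. Vardi, L. A. Shepp, and L. Kaufman. A statistical model for positron emission tomography. *J. Amer. Statist. Assoc.*, 80:8–20, 1985.
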